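# Exact Patterns in Kuramoto Networks with Generic Frequencies: Phase Locking or Algebraic Independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cluster synchronization, exact locking between multiples of the phases, and closed polynomial equations for the order parameter are all algebraic identities along the solutions of an oscillator network. In this work we determine all such identities for Kuramoto networks with generic natural frequencies. We consider any strongly connected weighted network in which the two weights between a pair of nodes never have opposite signs. For almost all natural frequencies, we prove that every solution is either completely phase locked or satisfies no nontrivial trigonometric polynomial relation among its phase differences. Further, we prove that these networks admit no exact algebraic reduction. Along an unlocked solution of $n$ oscillators, no nonconstant algebraic observable of the phase differences obeys an autonomous algebraic differential equation of order less than $n-1$. No genericity is required of the weights or of the initial phases. An example shows that the hypothesis on the frequencies cannot be dropped.

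## I. Introduction

Much of what is known exactly about the Kuramoto model rests on identities that the dynamics preserve. Groups of oscillators may keep equal or opposite phases, cross-ratios may be conserved, and a few collective variables may obey closed equations. Such identities are usually found one at a time, by proposing a form and testing it. This leaves open whether a given network hides others.

In this paper we settle the question for generic natural frequencies. We start from the geometric approach of Tiberi, Favaretto, Innocenti, Bassett and Pasqualetti [1], who describe a synchronization pattern as an invariant subspace. Their necessity argument requires certain trigonometric functions of the phases to be linearly independent along a single solution. We determine when *all* trigonometric monomials in the phase differences are independent along a solution. This amounts to replacing invariant subspaces with invariant algebraic varieties of any dimension and degree.

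**Related work.** Cluster synchronization is related to equitable partitions in [1], [2], and its stability is studied in [3]. Patterns with opposite phases are studied in [4]. Watanabe and Strogatz [5] found constants of motion for identical oscillators, and Ott and Antonsen [6] found closed equations for the order parameter of infinite heterogeneous populations. The closest work on networks is [7], which identifies the motifs that support several prescribed families of Koopman eigenfunctions and conserved quantities. These works do not exclude identities of other forms.

The absence of invariant subvarieties is known for generic algebraic vector fields of sufficiently high degree, by theorems of Jouanolou [8] and of Coutinho and Pereira [9]. Jaoui [10] used these theorems to prove that such fields are strongly minimal. In those results all coefficients of the field are generic. A Kuramoto field is very special, and here only its constant term varies. Our proof borrows three ideas: Lindstedt series, obstructions to integrability from a variational equation [11], and the weighting of edge monomials used for Kuramoto equilibria in [12].

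**Paper contributions.** We prove two theorems. Both assume that the network is strongly connected, that $a_{ij}a_{ji}\ge0$, and that the frequency differences are algebraically independent over the field of the weights.

First, every solution is either phase locked or Zariski dense in the torus of phase differences (Theorem 3.4). The excluded relations have arbitrary degree, and their coefficients may depend on the frequencies and on the initial phases.

Second, the dynamics of the phase differences have no algebraic quotient of smaller positive dimension (Theorem 4.1). In particular, for the classical all-to-all model with frequencies drawn independently from a density, the modulus of the order parameter of an unlocked solution almost surely satisfies no autonomous algebraic differential equation of order below $n-1$.

We also show that the necessity statement in [1] fails for some special frequencies, even under the assumption made there.

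**Paper organization.** Section II introduces the model and the assumptions. Section III classifies algebraic patterns. Section IV treats reduction, identification and control. Section V concludes.

## II. Problem setup and preliminary notions

Consider $n\ge2$ oscillators with real weights $A=[a_{ij}]$, $a_{ii}=0$, and dynamics
$$\dot\theta_i=\omega_i+\sum_{j=1}^n a_{ij}\sin(\theta_j-\theta_i).\tag{1}$$
Node $j$ *drives* node $i$ if $a_{ij}\ne0$. The pair $\{i,j\}$ is an *edge* if one of its nodes drives the other. The edge is *two-way* if each drives the other, and *one-way* otherwise. We use the following assumptions.

* **(H1)** The network is strongly connected, and $a_{ij}a_{ji}\ge0$ for all $i,j$.
* **(H2)** The numbers $\omega_1-\omega_n,\dots,\omega_{n-1}-\omega_n$ are algebraically independent over the field $\mathbb Q(A)$ generated by the weights.

Assumption (H1) covers all connected undirected networks, signed or not, and all strongly connected directed networks with nonnegative weights. For each $A$, assumption (H2) fails only on a countable union of hypersurfaces, which has measure zero.

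Let $N=n-1$, $M=\{m\in\mathbb Z^n:\sum_i m_i=0\}$, and $z^m=e^{\mathrm i\,m\cdot\theta}$.

**Definition 1 (Locking and algebraic patterns).** A solution of (1) is *phase locked* if all differences $\theta_i-\theta_j$ are constant. It has an *algebraic pattern* if a finite sum $\sum_{m\in M}c_mz^m$, with $c_m\in\mathbb C$ not all zero, vanishes along it on a time interval. □

**Example 1 (A pattern at special frequencies).** Take the undirected star with center $1$, leaves $2,3,4$, unit weights, and $\omega=(0,0,2,-2)$. If $\dot\varphi=2-\sin\varphi$, then $\theta=(0,0,\varphi,-\varphi)$ is an unlocked solution, of the type studied in [4]. The clusters $\{3\},\{1,2\},\{4\}$ are synchronized, and their velocities are strictly ordered at all times, so assumption (A1) of [1] holds. Yet $a_{13}\neq a_{23}$. Hence the weight condition of [1, Theorem 3.1] is not necessary under (A1) alone. □

We identify a vector $v$, modulo multiples of $(1,\dots,1)$, with the homomorphism $m\mapsto m\cdot v$ on $M$. With $D=2\,d/dt$ and $w=2\mathrm i\omega$, equation (1) gives
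$$Dz^m=m\cdot\big(w+f(z)\big)\,z^m,\qquad f(z)=\sum_{i\ne j}b_{ij}\frac{z_i}{z_j},\qquad b_{ij}=a_{ji}e_j-a_{ij}e_i .\tag{2}$$
For an edge, put $\beta_{ij}=b_{ij}/(a_{ij}+a_{ji})$.

Under (H2), we extend the differences $w_i-w_n$ to a transcendence basis of $\mathbb C$ over $\mathbb Q(A)$. This gives a field $\Bbbk_0\supset\mathbb Q(A)$ such that $K=\Bbbk_0(m\cdot w:m\in M)$ is purely transcendental of degree $N$ over $\Bbbk_0$, and $\mathbb C$ is the algebraic closure of $K$.

For monomials $y^m$ in independent variables, $\partial_v$ denotes the derivation with $\partial_vy^m=(m\cdot v)y^m$. It extends uniquely to algebraic functions, and termwise to series in a parameter.

**Lemma 2.1 (Linear flows).** Let $\kappa$ be an algebraically closed field of characteristic zero, let $F$ be the algebraic closure of $\kappa(y_1,\dots,y_d)$, and let $T\subset\kappa^d$.

1. The elements of $F$ killed by all $\partial_v$, $v\in T$, are those algebraic over $\kappa(y^m:m\cdot T=0)$.
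2. The constant term of a Laurent polynomial extends to a $\kappa$-linear map $F\to\kappa$, the *mean*, which vanishes on $\partial_vF$ for all $v\in\kappa^d$.
3. If $u\in\kappa^d$ has $\mathbb Q$-linearly independent entries, $\varphi\in F$, and $\partial_u\varphi$ is a Laurent polynomial, then so is $\varphi$.

*Proof.* For 1, the coefficients of the minimal polynomial of a killed element are also killed. It thus suffices to consider a quotient $P/Q$ of coprime polynomials. Then $P$ divides $\partial_vP$, so $\partial_vP=cP$ and $\partial_vQ=cQ$ with $c\in\kappa$. Hence $v$ takes the same value on all exponents of $P$ and $Q$. The converse inclusion is clear.

For 2, take the normalized trace to $\kappa(y)$, which commutes with derivations. Then take the constant coefficient in $\kappa((y_1))\cdots((y_d))$.

For 3, statement 2 shows that $\partial_u\varphi$ has no constant term, so it has a Laurent polynomial primitive. By statement 1, this primitive differs from $\varphi$ by a constant. ∎

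## III. Conditions for algebraic patterns

We show that an unlocked solution with an algebraic pattern produces a formal invariant torus in a limit of large frequencies. We first study these formal objects. Assumption (H1) is in force throughout this section.

Let $\Bbbk\supset\mathbb Q(A)$ be a field, and let $\varepsilon,x_1,\dots,x_n$ be indeterminates. We use three sets of series.

* $\mathcal R$ is the ring of series $\sum_{r\ge0}\varepsilon^rP_r$, where $P_r$ is a $\Bbbk$-linear combination of products of $r$ ratios $x_i/x_j$, each with $\{i,j\}$ an edge.
* $\mathcal R_+$ is the ideal of series with $P_0=0$.
* For a sublattice $\Lambda\subset M$, the ring $\mathcal R_\Lambda$ consists of the elements of $\mathcal R[x^M]$ in which only monomials $\varepsilon^rx^m$ with $m\in\Lambda$ occur.

**Definition 2 (Formal pattern).** A *formal pattern* consists of a splitting $M=\Lambda\oplus M'$ with both summands nonzero, a homomorphism $u:M\to\Bbbk$, and homomorphisms $h,V,W:M\to\mathcal R_+$. With $z^m=x^m\exp(m\cdot h)$ and $\delta=\partial_{u+V}$, we require:

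* **(F1)** $\ker u\subset\Lambda$, and each quotient of two values of $u$ is either rational or transcendental over $\mathbb Q(A)$.
* **(F2)** $V$ vanishes on $\Lambda$, $\delta W=0$, and $\delta z^m=m\cdot(u+W+\varepsilon f(z))\,z^m$ for all $m\in M$.
* **(F3)** $W$ takes values in $\mathcal R_\Lambda$, and every $z^m$ is algebraic over $\mathcal R_\Lambda[x^{M'}]$.

An edge $\{i,j\}$ is *active* if $e_i-e_j\notin\Lambda$. A node $i$ is *free* if $m_i=0$ for all $m\in\Lambda$. □

Every edge at a free node is active.

**Remark 1 (Checking algebraicity).** Each element of $\mathcal R[x^M]$ has a unique expansion $\sum_{\alpha\in M'}c_\alpha x^\alpha$ with $c_\alpha\in\mathcal R_\Lambda$. An equation for $z^m$ is a linear dependence among the coefficient sequences of finitely many elements $x^\alpha(z^m)^j$. Rank is unchanged by field extension. It therefore suffices to find such a dependence over any field containing $\mathcal R_\Lambda$. □

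**Lemma 3.1 (Three-node test).** Consider a formal pattern and three distinct nodes, labeled $1,2,3$. Assume that $\{1,2\}$ is an active edge with $a_{12}\ne0$, and that $\{1,3\}$ is an edge. Let $\rho=(u_1-u_3)/(u_1-u_2)$.

* **(i)** If $\{1,2\}$ is one-way and $1$ drives $3$, then $3$ is free.
* **(ii)** If $\{1,2\}$ is two-way and $\rho\notin\mathbb Q$, then $m\cdot\beta_{13}=0$ and $a_{13}\,m\cdot\beta_{12}=0$ for all $m\in\Lambda$.
* **(iii)** If $\{1,2\}$ is two-way and $\rho\in\mathbb Q$, then $\rho$ is negative or a positive integer, and
$$\mu=(1-\rho)e_1+\rho e_2-e_3\in\mathbb Q\Lambda .$$
If moreover $-1\le\rho<0$ and $\{1,3\}$ is two-way, then $\beta_{13}-\beta_{12}$ vanishes on $\Lambda$.

*Proof.* Put $\lambda=u_1-u_2$, which is nonzero by (F1). Put also
$$\sigma=a_{12}+a_{21},\qquad p=\frac{a_{12}}{\sigma}\in(0,1],\qquad p'=\frac{a_{13}}{a_{13}+a_{31}}\in[0,1].$$
Then $\beta:=\beta_{12}=(1-p)e_2-pe_1$ and $\beta_{13}=(1-p')e_3-p'e_1$.

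*Step 1: algebraic coefficients.* Eliminate $\varepsilon$ in favor of $s=\varepsilon x_1/x_2$. Give the monomial $s^rx^\gamma$ the degree $\gamma\cdot\xi$, where $\xi=(0,2,1,\dots,1)$. Then $\varepsilon x_i/x_j$ has degree $2+\xi_i-\xi_j$. This is $0$ for $(i,j)=(1,2)$. It is $1$ for $(1,j)$ and $(j,2)$ with $j\ge3$, and at least $2$ otherwise.

Each element of $\mathcal R[x^M]$ is therefore a series $\sum_\gamma\varphi_\gamma(s)x^\gamma$, with $\varphi_\gamma\in\Bbbk((s))$ and only finitely many $\gamma$ below any given degree. It is a Hahn series for a group order on $M$ that refines the degree.

No nonzero multiple of $e_1-e_2$ lies in $\Lambda$. Hence, in an element of $\mathcal R_\Lambda$, each $\varphi_\gamma$ has at most one term. All elements of $\mathcal R_\Lambda[x^{M'}]$ thus have coefficients in $\Bbbk(s)$. Hahn series with an algebraically closed coefficient field and a divisible exponent group form an algebraically closed field [13]. By (F3), all coefficients of every $z^m$ lie in
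$$\mathbb A=\{\varphi\in\Bbbk((s)):\varphi\text{ is algebraic over }\Bbbk(s)\}.$$

*Step 2: a variational equation.* Fix $m\in\Lambda$, and define
$$\eta=\frac{\sigma}{\lambda}\,\varepsilon\frac{z_1}{z_2},\qquad g=W+\varepsilon f(z)-\lambda\eta\beta,\qquad J=m\cdot h+(m\cdot\beta)\log(1-\eta).$$
All terms of $g$ have positive degree. By (F2), $\delta\eta=\eta\,(\lambda(1-\eta)+g_1-g_2)$ and $\delta(m\cdot h)=m\cdot(\lambda\eta\beta+g)$. Therefore
$$\delta J=m\cdot g-(m\cdot\beta)\frac{\eta}{1-\eta}(g_1-g_2).\tag{3}$$

The coefficients of $J$ of positive degree lie in $\mathbb A$. To see this, divide $z^m/x^m$ and $1-\eta$ by their parts of degree zero, and expand the logarithms.

Let $\delta_0$ be obtained from $\delta$ by keeping only the part of $V$ of degree zero. Then $\delta_0s=s(\lambda+O(s))$. By (3), the part of $J$ of degree zero is constant, and so it vanishes.

Let $S\in\mathbb A$ be the part of $\eta/(1-\eta)$ of degree zero. Let $G\in\mathbb A\,x_2/x_3$ be the leading term of $\varepsilon z_1/z_3$. Then $S$ is nonconstant, and
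$$\delta_0S=\lambda S,\qquad \delta_0G=\lambda\Big(\rho-\frac{pS}{1+S}\Big)G .$$
For $\varphi\in\mathbb A$ we thus have $\delta_0(\varphi G)=\lambda(\mathcal L\varphi)G$, where
$$\mathcal L\varphi=S\frac{d\varphi}{dS}+\Big(\rho-\frac{pS}{1+S}\Big)\varphi .$$

Now take the terms in $x_2/x_3$ in (3), which have degree one. Write the term of $J$ as $\varphi G/\lambda$. The term of $g$ is $b_{13}G$ plus a term of $W$, and the latter is killed by $\delta_0$ because $\delta W=0$. We obtain
$$\mathcal L\varphi=\alpha_0+\alpha_1S+Y_0+SY_1,\qquad \mathcal LY_0=\mathcal LY_1=0,\tag{4}$$
where $\varphi,Y_0,Y_1\in\mathbb A$, $\alpha_0=m\cdot b_{13}$, and $\alpha_1=a_{13}\,m\cdot\beta$. After taking normalized traces to $\Bbbk(S)$, we may assume that $\varphi,Y_0,Y_1$ are rational in $S$.

*Step 3: rational solutions.* If a rational function has order $j$ at $S=-1$, its image under $\mathcal L$ has order exactly $j-1$, unless $j=p$. In that case the order is larger. Hence $Y_0=Y_1=0$ if $p<1$, and both vanish at $-1$ if $p=1$. In either case (4) forces $\varphi(-1)=0$.

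If $p=1$, then $\mathcal L\varphi$ also vanishes at $-1$. Thus $0=\alpha_0-\alpha_1=a_{31}m_3$, which proves (i).

Let $p<1$. By (4), $\varphi$ has no finite pole other than $S=0$. So $\varphi=(1+S)\psi$ for a Laurent polynomial $\psi$. We have
$$\mathcal L\big((1+S)S^j\big)=(\rho+j)S^j+(\rho+j+1-p)S^{j+1}.$$
If the lowest exponent of $\psi$ is negative, then $\rho$ is a positive integer. If the highest exponent $j$ is positive, then $\rho=p-1-j<-1$, and $\rho$ is rational by (F1). For any other $\rho$, the function $\psi$ is constant. Then $(\rho+1-p)\alpha_0=\rho\alpha_1$, that is,
$$(\rho+1-p)\,m\cdot\beta_{13}=\rho p'\,m\cdot\beta\qquad\text{for all }m\in\Lambda.\tag{5}$$

If $\rho\notin\mathbb Q$, then $\rho$ is transcendental over $\mathbb Q(A)$. Comparing coefficients of $\rho$ in (5) gives (ii).

If $\rho\in\mathbb Q$, then $\mu\cdot u=0$, so $\mu\in\mathbb Q\Lambda$. We have $\mu\cdot\beta=\rho-p$ and $\mu\cdot\beta_{13}=\rho p'-1$. When (5) holds, substituting $\mu$ gives $\rho(1-p')=p-1$. Hence $\rho<0$ and $\rho+1-p=\rho p'$. If $p'\neq0$, we can cancel this factor in (5). This proves (iii). ∎

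**Lemma 3.2 (Possible formal patterns).** In every formal pattern, all edges are active and $\Lambda=\ker u$ has rank $N-1$. Moreover, $u$ is proportional to a member of a linearly independent set $\mathcal U\subset\operatorname{Hom}(M,\mathbb Q)$ that depends only on $A$.

*Proof.* We refer to parts (i)–(iii) of Lemma 3.1, listing the nodes in the order $1,2,3$. Some edge is active, since $\Lambda\ne M$. An edge adjacent to an active two-way edge is active. In case (ii) this follows from $(e_1-e_3)\cdot\beta_{13}=-1$, and in case (iii) from $\rho\ne0$.

*Step 1: all edges are two-way.* Suppose not. By the preceding observation and connectivity, some one-way edge is active. Its driven node drives a third node, which is free by (i). We show that a free node $j$ drives only free nodes. Strong connectivity then gives $\Lambda=0$, a contradiction.

First, a non-free two-way neighbor $i$ of $j$ is driven only by $j$. Indeed, suppose that $l\ne j$ drives $i$, and test $(i,j,l)$. Case (iii) would give $\mu_j=\rho\ne0$, although $j$ is free. Case (ii) would give $m\cdot\beta_{ij}=0$ on $\Lambda$, making $i$ free.

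Next, $j$ has no such neighbor $i$. Suppose it does, and let $l\ne i$ drive $j$. The edge $\{j,l\}$ is two-way, since otherwise (i) for $(j,l,i)$ would make $i$ free. For $(j,i,l)$, case (ii) would also make $i$ free. So (iii) holds, and $\mu_l=-1$ shows that $l$ is not free. Thus every driver of $j$ is a two-way neighbor driven only by $j$. By strong connectivity the network is a two-way star, contrary to our supposition.

Finally, let $j$ drive $k$ along a one-way edge, and let $i\neq k$ drive $j$. If $\{i,j\}$ is one-way, then $k$ is free by (i) for $(j,i,k)$. Otherwise $i$ is free, as just shown, which excludes (iii) for $(j,i,k)$. Then (ii) shows that $\beta_{jk}=e_k$ vanishes on $\Lambda$. So $k$ is free.

Hence all edges are two-way, and all are active.

*Step 2: the rank.* Call an edge *tangent* if $\beta_{ij}$ vanishes on $\Lambda$. Two adjacent edges with $\rho\notin\mathbb Q$ are both tangent, by (ii). If $\rho\in\mathbb Q$, then $\mu\cdot\beta_{12}=\rho-p\ne0$ by (iii), and by symmetry neither edge is tangent. So either all edges are tangent, or all ratios $\rho$ are rational.

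In the first case, every $m\in\Lambda$ satisfies $a_{ij}m_i=a_{ji}m_j$ on all edges. Its entries then share one sign and sum to zero, so $\Lambda=0$. Hence the second case holds. We can rescale $u$ to be rational, and $\ker u$ has rank $N-1$. Since $\Lambda$ is a proper direct summand containing $\ker u$, the two coincide.

*Step 3: the directions.* Apply (iii) to both $(1,2,3)$ and $(1,3,2)$. If $\rho>0$, then $\rho$ and $1/\rho$ are integers, so $u_2=u_3$. If this holds for all pairs of adjacent edges, the graph is bipartite and $u$ is proportional to the indicator vector of one side.

Otherwise $\rho<0$ for some triple, and $\rho$ or $1/\rho$ lies in $[-1,0)$. Then $u$ is proportional to
$$\beta_{13}-\beta_{12}=(p-p',\;p-1,\;1-p',\;0,\dots,0).$$
Nodes $2$ and $3$ carry the unique minimum and maximum of this vector. Thus every two-edge path with negative ratio has endpoints $\{2,3\}$. Every other two-edge path has equal values of $u$ at its endpoints.

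It follows that $2$ and $3$ are not adjacent, and that their neighbors have no neighbors outside $\{2,3\}$. So the graph is bipartite, with $\{2,3\}$ as one side. If $n=3$, the displayed vector is determined by $A$. If $n\ge4$, nodes $1$ and $4$ share a neighbor. Then $p=p'$, and $u$ is proportional to $e_3-e_2$.

A connected graph has at most one bipartition. The possible directions are therefore the indicator of a side, and at most one more for each side with two nodes. These directions are linearly independent modulo $(1,\dots,1)$. ∎

We now pass from solutions to formal patterns. Assume (H2). For a solution of (1), let
$$E=\Bbbk_0(z^m(t):m\in M),\qquad L=K(z^m(t):m\in M),\qquad d=\operatorname{trdeg}_KL .$$
Since $\mathbb C$ is algebraic over $K$, the solution is phase locked exactly when $d=0$. It has no algebraic pattern exactly when $d=N$.

We call a discrete valuation $\nu$ of $L$ *admissible* if it has the following properties:

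* It is trivial on $E$, and some $m\cdot w$ has a pole.
* Its residue field $\ell$ has transcendence degree $N+d-1$ over $\Bbbk_0$.
* The field $\ell$ is algebraic over the field generated by $E$ and the finite residues of the ratios $(m\cdot w)/(m'\cdot w)$.

Admissible valuations exist when $d\ge1$. Indeed, $\operatorname{trdeg}_{\Bbbk_0}L=N+d$, so $w$ is the generic point of an affine variety over $E$ of dimension at least $d$. Normalize its projective closure, and take a prime divisor above the hyperplane at infinity.

**Lemma 3.3 (Large-frequency limit).** Let $0<d<N$, and let $\nu$ be admissible. Then $\operatorname{trdeg}_{\Bbbk_0}E=N$. Moreover, put $-q=\min_m\nu(m\cdot w)$. There is a formal pattern whose lattice
$$\Lambda=\{m\in M:\nu(m\cdot w)>-q\}$$
has rank $N-d$. If all edges are active, then $\nu(m\cdot w)\ge q$ for all $m\in\Lambda$.

*Proof.* The group $M/\Lambda$ is torsion free, so $M=\Lambda\oplus M'$. Let $m_1,\dots,m_r$ be a basis of $M'$, and put $\varepsilon=1/(m_1\cdot w)$, so that $\nu(\varepsilon)=q$. For a vector $v$, write $v=v^\parallel+v^\perp$, where $v^\parallel$ vanishes on $\Lambda$ and $v^\perp$ vanishes on $M'$. Put $u=\varepsilon w^\parallel$. Bars denote residues. Note that $\bar u$ has kernel $\Lambda$.

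*Step 1: dimensions.* Let $\kappa_0$ be the residue field of $K$, with algebraic closure $\kappa$. We have $\operatorname{trdeg}_{\Bbbk_0}\kappa_0\le N-1$ and $\operatorname{trdeg}_{\kappa_0}\ell\le d$. By admissibility, both are equalities. Hence some $d$ monomials $y_1,\dots,y_d$ among the $z^m$ have algebraically independent residues over $\kappa_0$.

For any such choice, the completion of $K$ is $\kappa_0((\pi))$ with $\Bbbk_0\subset\kappa_0$, and the completion of $K(y)$ is $\kappa_0(y)((\pi))$. The field $L$ is finite over $K(y)$. The Newton–Puiseux theorem therefore gives an embedding, compatible with $\nu$,
$$L\subset F((\tau)),\qquad K\subset\kappa((\tau)),\qquad F=\overline{\kappa(y)} .$$

On $L$ we have $\varepsilon D=\sum_i(\varepsilon Dy_i)\,\partial/\partial y_i$, and the coefficients lie in $F[[\tau]]$. Reduction modulo $\tau$ gives a $\kappa$-derivation of $F$ that multiplies $\bar z^m$ by $m\cdot\bar u$. Eigenvectors with distinct eigenvalues are linearly independent. So $\bar z^{m_1},\dots,\bar z^{m_r}$ are algebraically independent over $\kappa$, and $r\le d$.

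On the other hand, $\ell$ is algebraic over the field generated by $\Bbbk_0$, the $N$ coordinates of $\bar z$, and the $r-1$ elements $m_i\cdot\bar u$ with $i\ge2$. Thus $r=d$, and these $N+d-1$ generators are algebraically independent over $\Bbbk_0$. In particular, $\operatorname{trdeg}_{\Bbbk_0}E=N$. From now on we take $y_i=z^{m_i}$.

*Step 2: Laurent coefficients.* For $m\in\Lambda$, Lemma 2.1 gives $\bar z^m\in\kappa$. Write $z^m=\bar z^m\exp(m\cdot g)$ with $m\cdot g\in\tau F[[\tau]]$. By (2),
$$\partial_{u+\varepsilon f^\parallel(z)}(m\cdot g)=\varepsilon\,m\cdot w+\varepsilon\,m\cdot f(z).$$
By induction on the power of $\tau$ and Lemma 2.1, all coefficients of $m\cdot g$ are Laurent polynomials in $y$.

Separate their means, and write $z^m=c^m\exp(m\cdot h)$ for $m\in\Lambda$. Here $c^m\in\kappa[[\tau]]$ has residue $\bar z^m$, and $h$ has mean zero. Extend $h$ by zero on $M'$. With $W=\varepsilon w^\perp$ we obtain
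$$\partial_uh-W=\varepsilon f^\perp(z)-\varepsilon\,\partial_{f^\parallel(z)}h .\tag{6}$$

Given $c,u,\varepsilon$, this equation determines $h$ and $W$. Indeed, $h$ modulo $\tau^j$ determines the right side modulo $\tau^{j+1}$. The mean of the right side gives $W$, and $\partial_u$ is invertible on series of mean zero.

*Step 3: the formal pattern.* Let $\Bbbk=\Bbbk_0(m_2\cdot u,\dots,m_d\cdot u)$. Treat $\varepsilon$ as an indeterminate, put $z^m=x^m\exp(m\cdot h)$, and solve (6) recursively in powers of $\varepsilon$. At each order, the terms with exponents in $\Lambda$ determine $W$, and the others determine $h$. Both take values in $\mathcal R_+$. With $V=\varepsilon f^\parallel(z)$, conditions (F1) and (F2) hold, and $W$ takes values in $\mathcal R_\Lambda$.

Now substitute the actual $\varepsilon$, together with $x^{m_i}\mapsto y_i$ and $x^m\mapsto c^m$ for $m\in\Lambda$. This gives a homomorphism
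$$\mathcal R[x^M]\to\kappa[y^{\pm1}][[\tau]].$$
It is well defined and injective by the algebraic independence in Step 1. By uniqueness, it maps the formal solution of (6) to the actual one. The actual $z^m$ are algebraic over $K(y)$, and $K\subset\kappa((\tau))$. So (F3) follows from Remark 1.

Finally, if all edges are active, then $f(x)$ has no exponent in $\Lambda$. Hence $\varepsilon w^\perp=W=O(\varepsilon^2)$, which is the last claim. ∎

**Theorem 3.4 (Phase locking or algebraic independence).** Assume (H1) and (H2). Every solution of (1) that has an algebraic pattern is phase locked. Equivalently, along every unlocked solution, the functions
$$e^{\mathrm i(\theta_1-\theta_n)},\dots,e^{\mathrm i(\theta_{n-1}-\theta_n)}$$
are algebraically independent over $\mathbb C$ on every time interval.

*Proof.* Suppose that $0<d<N$. By Lemmas 3.2 and 3.3, we have $d=1$ and $\operatorname{trdeg}_{\Bbbk_0}E=N$. So $L/E$ is a function field of one variable. Every place of $L/E$ at which $w$ has a pole is admissible.

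Extend $\mathcal U$ to a basis $v_1,\dots,v_N$ of $\operatorname{Hom}(M,\mathbb Q)$, and write $w=\sum_i\zeta_iv_i$. The $\zeta_i\in K$ are algebraically independent over $\Bbbk_0$. By the two lemmas, at each pole of $w$ there are an index $i$ and a number $q>0$ such that
$$\nu(\zeta_i)=-q,\qquad \nu(\zeta_j)\ge q\quad\text{for all }j\ne i.\tag{7}$$
Since $w$ has a pole, (7) shows that each $\zeta_j$ has a zero or a pole. Hence each $\zeta_j$ has a pole.

Also by (7), the product $Q=\zeta_1\zeta_2$ has no pole, so it is algebraic over $E$. The derivations $\partial_v$ of the rational function field $E$ extend to $E(Q)$. Since $Q\in K$, equation (2) gives
$$0=DQ=\sum_{i}\zeta_i\,\partial_{v_i}Q+\partial_{f(z)}Q .$$
All places of $L/E$ are trivial on $E(Q)$. At a pole of $\zeta_i$, no other $\zeta_j$ has a pole. Therefore $\partial_{v_i}Q=0$ for every $i$, and $Q$ is algebraic over $\Bbbk_0$. This contradicts the algebraic independence of $\zeta_1$ and $\zeta_2$. ∎

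**Remark 2 (Necessity of the assumptions).** Example 1 shows that (H2) cannot be dropped. Strong connectivity cannot be dropped either. If one oscillator drives two mutually uncoupled followers, then, for an open set of frequencies, one follower locks to it while the other drifts. We do not know whether the sign condition in (H1) is needed. □

## IV. Reduction, identification and control

A system without invariant subvarieties could still have a closed equation for some collective variables. We now exclude this too. In the next theorem $z$ is a generic point of the torus of phase differences, and $D$ is defined by (2).

**Theorem 4.1 (No exact reduction).** Assume (H1) and (H2). Every $D$-stable subfield of the algebraic closure of $\mathbb C(z^m:m\in M)$ that contains $\mathbb C$ has transcendence degree $0$ or $n-1$ over $\mathbb C$.

Consequently, consider an unlocked solution of (1), and a nonconstant analytic function $\chi(t)$ that is algebraic over $\mathbb C(z^m(t):m\in M)$. Then $\chi,\dot\chi,\dots,\chi^{(n-2)}$ are algebraically independent over $\mathbb C$.

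*Proof.* Let $\Omega$ be the algebraic closure in the statement, which is also the algebraic closure of $K(z)$. Suppose that $\Omega_1\subset\Omega$ is a $D$-stable subfield of transcendence degree $r$ over $\mathbb C$, with $0<r<N$. We may take $\Omega_1$ algebraically closed.

*Step 1: linearization.* Fix a basis $m_1,\dots,m_N$ of $M$. Let $m_1\cdot u=1$, and let the other $m_i\cdot u$ be indeterminates, generating a field $\Bbbk$ over $\Bbbk_0$. In new variables $X$, solve
$$\partial_uH=W+\varepsilon f(Xe^H)$$
recursively, with $H$ and $W$ taking values in $\mathcal R_+$ and with $W$ independent of $X$.

The assignments $w\mapsto(u+W)/\varepsilon$ and $z\mapsto Xe^H$ embed $K(z)$ in $\Bbbk(X)((\varepsilon))$. Indeed, $m_1\cdot w$ has a pole, while the coordinates of $z$ and the ratios $(m_i\cdot w)/(m_1\cdot w)$, $i\ge2$, have algebraically independent residues.

Extend this map to an embedding of $\Omega$ in the field $\mathcal P$ of Puiseux series over $F=\overline{\Bbbk(X^M)}$. Then $D=\varepsilon^{-1}\partial_u$, and elements of $\mathbb C$ have coefficients in $\overline\Bbbk$.

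The residue field $F_1$ of $\Omega_1$ is algebraically closed and stable under $\partial_u$. We have $\operatorname{trdeg}_{\Bbbk}F_1\le r$ and $\operatorname{trdeg}_{F_1}F\le N-r$, so both are equalities.

*Step 2: the quotient is monomial in $X$.* Consider the spaces
$$T_0=\{v\in\operatorname{Hom}(M,F):\partial_vF_1=0\},\qquad T=\{v\in\operatorname{Hom}(M,\mathcal P):\partial_v\Omega_1=0\}.$$
We have $\dim T_0=N-r$ and $\dim T\ge N-r$. Since $[\partial_u,\partial_v]=\partial_{\partial_uv}$, both spaces are stable under entrywise application of $\partial_u$. Their reduced echelon bases are therefore killed by $\partial_u$. By Lemma 2.1, these bases do not depend on $X$.

The field $F_1$ is the common kernel of the derivations in $T_0$. Lemma 2.1 then shows that $F_1=\overline{\Bbbk(X^\Lambda)}$, where $\Lambda=\{m:m\cdot T_0=0\}$ is a direct summand of $M$ of rank $r$.

For $m\in\Lambda$, choose an element $X^me^\varphi$ of $\Omega_1$ with $\varphi$ of positive order in $\varepsilon$. Each echelon basis vector $v$ of $T$ satisfies $m\cdot v+\partial_v\varphi=0$. Taking means termwise gives $m\cdot v=0$. By dimension, $T$ is the whole annihilator of $\Lambda$. Hence all Puiseux coefficients of all elements of $\Omega_1$ lie in $F_1$.

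*Step 3: a formal pattern.* Write $M=\Lambda\oplus M'$. Put $x^m=X^m$ for $m\in\Lambda$, and $x^m=z^m$ for $m\in M'$. This substitution is the identity to leading order in $\varepsilon$, so it is an automorphism of $\mathcal R$.

In the variables $x$, the derivation $\varepsilon D$ is $\partial_{u+V}$, where $V=0$ on $\Lambda$ and $V=W+\varepsilon f(z)$ on $M'$. Take $h=H$ on $\Lambda$ and $h=0$ on $M'$. Then (F1) and (F2) hold.

The elements $x^m$, for $m$ in a basis of $M'$, have algebraically independent residues over $F_1$. They thus form a transcendence basis of $\Omega$ over $\Omega_1$, and each $z^m$ is algebraic over $\Omega_1(x^{M'})$. By Step 2 and Remark 1, condition (F3) holds.

We have built a formal pattern with $\ker u=0\ne\Lambda$. This contradicts Lemma 3.2 and proves the first statement.

For the second statement, Theorem 3.4 identifies $\mathbb C(z(t))$ with $\mathbb C(z)$ as a differential field. A relation among $\chi,\dots,\chi^{(n-2)}$ would make $\mathbb C(\chi,\dot\chi,\dots)$ a stable subfield of transcendence degree between $1$ and $n-2$. ∎

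Theorem 4.1 applies in particular to $\chi=|\frac1n\sum_je^{\mathrm i\theta_j}|$, which is nonconstant along unlocked solutions by Theorem 3.4. The first-order equation that this quantity satisfies on the Ott–Antonsen manifold [6] thus has no exact algebraic counterpart for $n\ge3$ generic frequencies.

**Corollary 4.2 (Irreducibility).** Assume (H1) and (H2), and consider an unlocked solution. Let $\mathcal F\supset\mathbb C$ be any differential field of germs of meromorphic functions at some time $t_0$. Then $\mathcal F(z^m(t):m\in M)$ has transcendence degree $0$ or $n-1$ over $\mathcal F$.

*Proof.* By a theorem of Jaoui and Moosa [14], as stated in [10, Fact 1.4.1], every algebraic vector field has one of the following properties.

* (a) A generically finite cover of it has a rational quotient of smaller positive dimension.
* (b) It has a dominant generically finite rational map to a translation-invariant field on a simple abelian variety of dimension at least two.
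* (c) Its generic type is minimal. That is, over any differential extension of $\mathbb C$, a Zariski dense solution is either algebraic or of full transcendence degree.

Theorem 4.1 excludes (a). Property (b) is impossible because the torus is a rational variety. So (c) holds, and it applies to our solution by Theorem 3.4. ∎

**Corollary 4.3 (Identification and control).**

* **(i)** Assume (H1) and (H2). Suppose that, on some time interval, an unlocked solution of (1) also solves $\dot\theta=\Phi(\theta)$, where the entries of $\Phi$ are trigonometric polynomials in the phase differences. Then $\Phi$ is the right side of (1).
* **(ii)** Assume that the differences $\omega_i-\omega_n$, $i<n$, are algebraically independent over $\mathbb Q$. Then no choice of rational weights satisfying (H1) produces an unlocked solution with an algebraic pattern.

*Proof.* For (i), the difference of the two vector fields vanishes along the solution, so it is zero by Theorem 3.4. For (ii), assumption (H2) holds for every rational matrix. ∎

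Thus an arbitrarily short noiseless record of any unlocked solution determines the network, even among competing models with phase lags, higher harmonics and higher-order interactions. Further, a structural controller that preserves (H1) can enforce an exact unlocked pattern only if the frequency differences satisfy an algebraic relation over the field of the modified weights.

## V. Conclusion

We have classified the algebraic patterns and the algebraic reductions of strongly connected Kuramoto networks with $a_{ij}a_{ji}\ge0$ and generic natural frequencies. Complete phase locking is the only pattern, and there is no proper reduction. The results concern exact identities, so they do not exclude approximate clusters, locking of average frequencies, or invariant manifolds that are not algebraic. It remains open to treat reciprocal weights of opposite signs, and to describe the exceptional frequencies explicitly.

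## References

[1] L. Tiberi, C. Favaretto, M. Innocenti, D. S. Bassett, F. Pasqualetti, "Synchronization patterns in networks of Kuramoto oscillators: A geometric approach for analysis and control," arXiv:1709.06193.

[2] M. T. Schaub et al., "Graph partitions and cluster synchronization in networks of oscillators," arXiv:1608.04283.

[3] T. Menara, G. Baggio, D. S. Bassett, F. Pasqualetti, "Stability conditions for cluster synchronization in networks of heterogeneous Kuramoto oscillators," arXiv:1806.06083.

[4] J. M. Neuberger, N. Sieben, J. W. Swift, "Synchrony and anti-synchrony for difference-coupled vector fields on graph network systems," arXiv:1805.04144.

[5] S. Watanabe, S. H. Strogatz, "Constants of motion for superconducting Josephson arrays," *Physica D* 74, 1994.

[6] E. Ott, T. M. Antonsen, "Low dimensional behavior of large systems of globally coupled oscillators," *Chaos* 18, 2008.

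[7] V. Thibeault, B. Claveau, A. Allard, P. Desrosiers, "Kuramoto meets Koopman: Constants of motion, symmetries, and network motifs," arXiv:2504.06248.

[8] J.-P. Jouanolou, *Équations de Pfaff algébriques*, Lecture Notes in Mathematics 708, Springer, 1979.

[9] S. C. Coutinho, J. V. Pereira, "On the density of algebraic foliations without algebraic invariant sets," *J. Reine Angew. Math.* 594, 2006.

[10] R. Jaoui, "On the density of strongly minimal algebraic vector fields," arXiv:2301.06362.

[11] J. J. Morales-Ruiz, J.-P. Ramis, "Galoisian obstructions to integrability of Hamiltonian systems," *Methods Appl. Anal.* 8, 2001.

[12] T. Chen, "Directed acyclic decomposition of Kuramoto equations," arXiv:1903.04492.

[13] S. Mac Lane, "The universality of formal power series fields," *Bull. Amer. Math. Soc.* 45, 1939.

[14] R. Jaoui, R. Moosa, "Abelian reduction in differential-algebraic and bimeromorphic geometry," 2022, Theorem 1.3.
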